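# Sharp Diameter Decompositions for Structured Credal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured credal set pairs plausible covariate distributions with plausible labeling mechanisms, and its total variation diameter is the robustness penalty of credal learning. Venkatesh et al. (2026) decompose this diameter into a covariate term and a label term, up to a factor of two. We tighten both sides of their theorem, with equality for deterministic labelers under arbitrary covariate shift. We then determine what it takes to remove the factor of two for stochastic labelers. No finite collection of $f$-divergences between labelers can reduce it, even if the environments are known exactly. In contrast, two additional square-root scores reduce it to exactly $\sqrt2$. Our main result is an explicit decomposition with $O(\varepsilon^{-2/3})$ gated disagreement terms that has relative error $\varepsilon$ for every structured credal set. A matching lower bound shows that this number of terms is optimal in order.

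## 1. Introduction

A deployed predictor may meet a new population, a new labeling convention, or both. Credal learning theory (Caprio et al., 2024) collects the possible data distributions in a convex set $\mathcal P$ and charges its total variation (TV) diameter $D$ as a robustness penalty. To reduce that penalty, one needs to know how much of it comes from the inputs and how much from the labels.

Venkatesh et al. (2026) address this question for sets generated by environment–labeler pairs. Their main result, Theorem 4.5, states that

$$
\max\{\eta_X,\eta^*_{Y|X}\}\;\le\; D\;\le\;\eta_X+\eta^{\rm eff}_{Y|X},
\qquad
\eta^{\rm eff}_{Y|X}:=\min\{\eta^*_{Y|X},(1-\eta_X)\bar\eta_{Y|X}\}. \tag{1}
$$

Here $\eta_X$ measures covariate shift, while $\eta^*_{Y|X}$ and $\bar\eta_{Y|X}$ are the largest expected and pointwise label disagreements. They observe that the environment *gates* the effect of disagreement. However, the interval in (1) can be as wide as $[\frac12,1]$, even with two environments and two deterministic labelers.

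In this paper we close this gap while keeping the two sources separate. Each term of our main decomposition multiplies a *gate*, computed from two environments, by a *disagreement score*, computed from two labelers. The scores are fixed in advance, so labelers can be audited before the deployment environments are known.

Our contributions are:

(i) We give an interval contained in (1), built from the same pointwise disagreements. Its width is at most $\frac14$, and it is a single point for deterministic labelers (Theorem 4.2).

(ii) We prove that two is the best worst-case factor obtainable from finitely many $f$-divergences between labelers (Theorem 5.1).

(iii) We pass this barrier with three scores, for which the optimal factor is $\sqrt2$ (Theorem 5.2).

(iv) We show that the optimal factor with $m$ scores is $1+\Theta(m^{-3/2})$, uniformly over environments, labelers and label spaces (Theorems 5.3 and 5.4).

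## 2. Related work

**Credal learning theory.** The diameter penalty is due to Caprio et al. (2024). The structured model and the gating interpretation are due to Venkatesh et al. (2026), and we know of no earlier strengthening of (1). The overlap-weighted upper bound in Section 4 occurs as an intermediate step in their proof. It is also the standard stagewise coupling bound (see Polyanskiy & Wu, 2017). Section 4 adds the lower bounds and the statements on exactness and attainment.

**Total variation between product measures.** Kontorovich (2025) bounds this distance through the marginal distances and shows that a gap is unavoidable. Kontorovich (2026) and Avital et al. (2026) represent it using densities relative to midpoint measures, and the latter determine it up to universal constants. Lemma 3.2 is their representation for two factors, with the second factor made conditional. Feng et al. (2024) obtain relative approximations by binning likelihood ratios. For two factors at distance $D$, this takes on the order of $\varepsilon^{-1}\log(1/(\varepsilon D))$ bins. Our number of scores has a smaller exponent and does not depend on $D$.

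**Kernel approximation and widths.** Our main construction approximates $\min\{s,t\}$ by a kernel of finite rank. Feature maps for this kernel were studied by Maji & Berg (2009) and Vedaldi & Zisserman (2012). For *additive* error, the exponent $3/2$ is classical in the theory of widths of the Sobolev class $W_1^2$ in $L_\infty$ (Ismagilov, 1974; Gluskin, 1974; Höllig, 1979; Maiorov, 1980). We take dyadic discretization, nearly orthogonal vectors and the projection lower bound from that literature. A relative guarantee requires error proportional to $\max\{s,t\}$ on infinitely many scales at once. Lemma B.2 achieves this without a logarithmic loss.

## 3. Framework

### 3.1. Preliminary: Structured Credal Sets

**Notation.** We write $a_\pm=\max\{\pm a,0\}$. The environments $P_X^{(i)}$, $i\in[N_X]$, are probability measures on $\mathcal X$. The labelers $K^{(j)}_x=P^{(j)}_{Y|X}(\cdot\mid x)$, $j\in[N_Y]$, are Markov kernels into $\mathcal Y$. We assume that the labelers have jointly measurable densities with respect to their average. This is automatic when the $\sigma$-algebra of $\mathcal Y$ is countably generated.

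Following Venkatesh et al. (2026), set

$$
P_{ij}(dx,dy)=P_X^{(i)}(dx)K_x^{(j)}(dy),\qquad \mathcal P=\operatorname{Conv}\{P_{ij}\},\qquad D=D(\mathcal P)=\operatorname{diam}_{\rm TV}(\mathcal P).
$$

With $\Delta_{jj'}(x)=d_{\rm TV}(K_x^{(j)},K_x^{(j')})$, the quantities in (1) are

$$
\eta_X=\max_{i,i'}d_{\rm TV}(P_X^{(i)},P_X^{(i')}),\qquad
\eta^*_{Y|X}=\max_{i,j,j'}\mathbb E_{P_X^{(i)}}\Delta_{jj'},\qquad
\bar\eta_{Y|X}=\max_{j,j'}\sup_x\Delta_{jj'}(x).
$$

### 3.2. Environment and Labeler Contrasts

**Definition 3.1 (Contrasts).** A *comparison* is a tuple $c=(i,i',j,j')$, with repeated indices allowed. Its *crossed* comparison is $\bar c=(i,i',j',j)$. Put
$$\mu=\tfrac12(P_X^{(i)}+P_X^{(i')}),\qquad \nu_x=\tfrac12(K_x^{(j)}+K_x^{(j')}).$$
The contrasts $u(x),v(x,y)\in[-1,1]$ are defined by

$$
P_X^{(i)}=(1+u)\mu,\quad P_X^{(i')}=(1-u)\mu,\qquad K_x^{(j)}=(1+v)\nu_x,\quad K_x^{(j')}=(1-v)\nu_x .
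$$

We write $\mathbb E_c$ for expectation under $\mu(dx)\nu_x(dy)$, and abbreviate $\Delta=\Delta_{jj'}$ and $T_c=d_{\rm TV}(P_{ij},P_{i'j'})$.

The definition gives

$$
\mathbb E_c|u|=d_{\rm TV}(P_X^{(i)},P_X^{(i')}),\qquad \int v\,d\nu_x=0,\qquad \int|v|\,d\nu_x=\Delta(x). \tag{2}
$$

**Lemma 3.2 (Crossing Identity).** We have $T_c=\mathbb E_c|u+v|$ and $D=\max_cT_c$. Moreover,

$$
\mathbb E_c\max\{|u|,|v|\}=\tfrac12(T_c+T_{\bar c})\le D. \tag{3}
$$

Inequality (3) uses the product structure of $\mathcal P$, which contains both assignments of two labelers to two environments. The formula for $T_c$ is exact, but it mixes the two sources inside one absolute value. Our task is to separate them.

### 3.3. Disagreement Scores

**Definition 3.3 (Scores).** A *score* is a Borel function $f:[-1,1]\to(-\infty,\infty]$ that is bounded below and finite on $(-1,1)$. Its *profile* for the labelers $(j,j')$ is

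$$
\Delta^f(x)=\Delta^f_{jj'}(x)=\int f(v(x,y))\,\nu_x(dy).
$$

Profiles do not involve the environments. The score $|v|$ has profile $\Delta$. An $f$-divergence with convex generator $\phi$ is the profile of the convex score $(1-v)\,\phi\big(\frac{1+v}{1-v}\big)$, extended to $\pm1$ by limits. This covers the Kullback–Leibler, squared Hellinger and $\chi^2$ divergences.

**Definition 3.4 (Distortion).** Let $\mathcal F$ be a finite list of scores. Two structured credal sets are *$\mathcal F$-indistinguishable* if they have the same environments, the same number of labelers, and the same profiles $\Delta^f_{jj'}$ for all $f\in\mathcal F$ and all $j,j'$. The *distortion* $\kappa(\mathcal F)$ is the supremum of $D(\mathcal P')/D(\mathcal P)$ over such pairs, with $0/0=1$.

Any upper and lower bounds on $D$ computed from the environments and these profiles have worst-case ratio at least $\kappa(\mathcal F)$. In this language, (1) gives $\kappa(\{|v|\})\le2$.

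## 4. Theoretical Analysis: Gating at Each Input

We first use only the environments and the profiles $\Delta$. Proofs are in Appendix A.

### 4.1. Distance Between Two Joint Distributions

**Proposition 4.1 (Pairwise Bounds).** For every comparison $c$,

$$
\mathbb E_c\max\{|u|,\ (1+|u|)\Delta-|u|\}\;\le\;T_c\;\le\;\mathbb E_c\big[|u|+(1-|u|)\Delta\big].
$$

**Interpretation.** Let $C=\mathbb E_c|u|$, and let $A=\mathbb E_c[(1\pm u)\Delta]$ be the expected disagreement in either environment. The left side is at least $\max\{C,A-C\}\ge|A-C|$, and the right side is at most $C+A$. The proposition therefore strengthens Theorem 4.3 of Venkatesh et al. (2026).

### 4.2. Diameter Bounds

**Theorem 4.2 (Pointwise Diameter Decomposition).** Define

$$
\eta^-=\max_c\mathbb E_c\max\{|u|,\Delta\},\qquad
\eta^+=\max_c\mathbb E_c\big[|u|+(1-|u|)\Delta\big].
$$

(i) Every structured credal set satisfies

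$$
\max\{\eta_X,\eta^*_{Y|X}\}\le\eta^-\le D\le\eta^+\le\eta_X+\eta^{\rm eff}_{Y|X}.
$$

(ii) We have $\eta^+-\eta^-\le\eta^-(1-\eta^-)\le\frac14$. If the labelers are deterministic, then $\eta^-=D=\eta^+$.

(iii) Keeping the environments and all profiles $\Delta_{jj'}$ fixed, the labelers can be replaced by labelers on a finite label space for which $D=\eta^+$. If $N_Y=2$, they can also be replaced by binary labelers for which $D=\eta^-$.

**Interpretation.** The lower bound in (1) selects the dominant source once, whereas $\eta^-$ selects it at each input. The measure $(1-|u|)\mu$ in $\eta^+$ is the common part of the two environments. For deterministic labelers, each distance is thus exactly the covariate shift plus the disagreement on that common part. This extends the exact fixed-covariate formula of Venkatesh et al. (2026) for such labelers to any number of environments.

**Remark 4.3 (Tightness).** By (iii), $\eta^+$ is the best upper bound computable from these data on every instance. The same holds for the lower bound $\eta^-$ when $N_Y=2$. Closing the remaining gap requires more information about the labelers.

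## 5. Beyond the Factor of Two

Proofs for this section are in Appendix B.

### 5.1. A Barrier for Divergences

A natural attempt is to add divergences with good chain rules, such as the Kullback–Leibler or Hellinger divergence. This cannot improve the worst case.

**Theorem 5.1 (Divergence Barrier).** Every finite list $\mathcal F$ of convex scores has $\kappa(\mathcal F)\ge2$. This holds already with two inputs, two environments and two labelers.

**Interpretation.** A convex score has finite one-sided slopes at zero. For labelers with small contrast, it therefore reports only a multiple of their TV distance, to first order and up to an additive constant. This suggests using scores with infinite slope at zero.

### 5.2. Three Scores

Let $h_\pm(x)=\int\sqrt{v_\pm}\,d\nu_x$, and define

$$
H=\max_c\Big\{d_{\rm TV}(P_X^{(i)},P_X^{(i')})+\mathbb E_c\Delta-2\,\mathbb E_c\big[\sqrt{u_+}\,h_-+\sqrt{u_-}\,h_+\big]\Big\}.
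$$

**Theorem 5.2 (Square-Root Decomposition).** Every structured credal set satisfies

$$
\max\{\eta_X,\eta^*_{Y|X}\}\le H\le D\le\sqrt2\,H .
$$

Moreover, $\kappa(\{|v|,\sqrt{v_+},\sqrt{v_-}\})=\sqrt2$.

**Interpretation.** The three terms of $H$ measure covariate shift, expected disagreement and *cancellation*. Cancellation occurs when the input favors one joint distribution and the label favors the other.

### 5.3. Arbitrary Accuracy and Optimality

**Theorem 5.3 (Diameter Decomposition to Any Accuracy).** For every $\varepsilon\in(0,1)$ there are $m\le3000\,\varepsilon^{-2/3}$ explicit bounded scores $f_1,\dots,f_m$ and bounded Borel gates $g_1,\dots,g_m:[-1,1]\to\mathbb R$, depending only on $\varepsilon$, with the following property. For every structured credal set, the quantity

$$
D_\varepsilon=\max_c\Big\{d_{\rm TV}(P_X^{(i)},P_X^{(i')})+\sum_{r=1}^m\mathbb E_c\big[g_r(u)\,\Delta^{f_r}\big]\Big\} \tag{4}
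$$

satisfies

$$(1-\varepsilon)D\le D_\varepsilon\le(1+\varepsilon)D.$$

The error is relative, so the guarantee remains informative for arbitrarily small diameters. No other way of combining scores, linear or not, achieves a better exponent.

**Theorem 5.4 (Lower Bound).** For every list $\mathcal F$ of $m$ scores, there are two $\mathcal F$-indistinguishable structured credal sets whose diameters differ by at least $(4m+8)^{-3/2}$. They have $|\mathcal X|=N_X=N_Y=2$ and $|\mathcal Y|\le4m+8$.

**Summary.** Since $D\le1$, Theorem 5.4 gives $\kappa(\mathcal F)\ge1+(4m+8)^{-3/2}$. The scores of Theorem 5.3 have distortion at most $(1+\varepsilon)/(1-\varepsilon)$, and (1) covers small $m$. Hence

$$
\inf_{|\mathcal F|\le m}\kappa(\mathcal F)=1+\Theta(m^{-3/2}),
$$

whereas the infimum over convex scores equals $2$ for every $m\ge1$.

## 6. Generalization and Estimation

**Connection to Generalization.** Suppose the loss takes values in $[0,1]$ and a learner trained on $P\in\mathcal P$ satisfies $L_P(\hat h)-L_P(h^*)\le\varepsilon^*$ with probability at least $1-\delta$. Since $L_Q-L_P\le D$, on the same event every $Q\in\mathcal P$ satisfies

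$$
L_Q(\hat h)-L_P(h^*)\le\varepsilon^*+\min\Big\{\eta^+,\ \sqrt2H,\ \frac{D_\varepsilon}{1-\varepsilon}\Big\}.
$$

This penalty never exceeds the one obtained from (1), and it is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of $D$.

**Estimation under covariate shift.** Under equal priors, $(1+u(x))/2$ is the posterior probability that $x$ came from environment $i$ rather than $i'$. A probabilistic domain classifier therefore supplies an estimate $\hat u$.

**Proposition 6.1 (Finite-Sample Concentration).** Draw $n$ inputs from each environment, all independently, and observe all label distributions at these inputs. For each pair of environments, let $\hat u:\mathcal X\to[-1,1]$ be fixed in advance with $\int|\hat u-u|\,d\mu\le\gamma$. Let $\hat\theta$ estimate $\theta\in\{\eta^-,D,\eta^+\}$ by substituting $\hat u$ for $u$ and the empirical mixture for $\mu$ in Lemma 3.2 or Theorem 4.2. Then, with probability at least $1-\delta$,

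$$
|\hat\theta-\theta|\le\gamma+\sqrt{\frac{\ln(2N_X^2N_Y^2/\delta)}{2n}}.
$$

## 7. Synthetic Examples

We compare the bounds on four examples that can be evaluated in closed form.

In A and B, the two environments are uniform on $\{1,2\}$ and on $\{2,3\}$. Two deterministic labelers differ only at $x=1$ in A, and only at $x=2$ in B.

Examples C and D are the sets $\mathcal P(s,V)$ of Appendix B.1 with $s=0.04$. In C, the contrast $V$ is uniform on $\{\pm s\}$. In D, it equals $\pm1$ with probability $s/2$ each and is zero otherwise. Here $H=s$ and $H=2s-s^{3/2}$, respectively.

| Example | Interval (1) | Theorems 4.2 and 5.2 | True diameter |
|---|---|---|---|
| A | $[0.5,\ 1]$ | $\{0.5\}$ | $0.5$ |
| B | $[0.5,\ 1]$ | $\{1\}$ | $1$ |
| C | $[0.04,\ 0.0784]$ | $[0.04,\ 0.0566]$ | $0.04$ |
| D | $[0.04,\ 0.0784]$ | $[0.072,\ 0.0784]$ | $0.0784$ |

Examples A and B share all three parameters of (1). Examples C and D also share the whole profile $\Delta\equiv s$. In particular, constant disagreement alone does not force equality in the upper bound of (1), which qualifies Remark 4.6 of Venkatesh et al. (2026).

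## 8. Conclusion

The diameter of a structured credal set can be decomposed into covariate shift and gated label disagreement to any relative accuracy. One score is exact for deterministic labelers. For general labelers, divergences stop at the factor two, three suitable scores give $\sqrt2$, and accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2/3})$ scores.

## 9. Limitations and Future Work

Our gates require the contrast $u$, and Proposition 6.1 takes its estimation error as given. We prove instance-wise optimality of $\eta^-$ only for two labelers. The lower bounds of Section 5 concern scores fixed in advance and allow the label space to grow with $m$. They do not apply to compression adapted to a given instance. The constants in Theorems 5.3 and 5.4 are far apart, and finding the best short lists of scores remains open.

## A. Proofs for Sections 3 and 4

### A.1. Lemma 3.2

With respect to $\mu(dx)\nu_x(dy)$, the densities of $P_{ij}$ and $P_{i'j'}$ are $(1+u)(1+v)$ and $(1-u)(1-v)$. Their difference is $2(u+v)$, so $T_c=\mathbb E_c|u+v|$. Convexity of $d_{\rm TV}$ in each argument gives $D=\max_cT_c$.

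Passing to $\bar c$ preserves $\mu$, $\nu_x$ and $u$, and replaces $v$ by $-v$. Equation (3) now follows from $|u+v|+|u-v|=2\max\{|u|,|v|\}$. ∎

We will repeatedly use the identity

$$
|u+v|=|u|+|v|-2\min\{u_+,v_-\}-2\min\{u_-,v_+\}. \tag{5}
$$

### A.2. Proposition 4.1

For $u,v\in[-1,1]$ we claim that

$$
(1+|u|)|v|-|u|+uv\;\le\;|u+v|\;\le\;|u|+(1-|u|)|v|+uv. \tag{6}
$$

If $uv\ge0$, the right inequality is an equality and the left one reduces to $|uv|\le|u|$. If $uv<0$, the left side is $|v|-|u|$, and the right inequality follows from (5) and $\min\{|u|,|v|\}\ge|uv|$. This also shows that the right inequality is an equality whenever $v\in\{-1,0,1\}$.

Integrate (6) against $\nu_x$. By (2), the term $uv$ vanishes and $|v|$ becomes $\Delta$. Jensen's inequality also gives $\int|u+v|\,d\nu_x\ge|u|$. Taking the larger of the two lower bounds and integrating against $\mu$ finishes the proof. ∎

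### A.3. Theorem 4.2

**Part (i).** Restricting the maximum in $\eta^-$ to $j=j'$ gives $\eta_X$, and restricting it to $i=i'$ gives $\eta^*_{Y|X}$. Since $\max\{|u|,\Delta\}\le\int\max\{|u|,|v|\}\,d\nu_x$, inequality (3) yields $\eta^-\le D$. Proposition 4.1 yields $D\le\eta^+$.

For the last inequality, fix $c$ and let $C=\mathbb E_c|u|\le\eta_X$. Then

$$
\mathbb E_c[(1-|u|)\Delta]\le\mathbb E_c[(1+u)\Delta]\le\eta^*_{Y|X},\qquad
\mathbb E_c[(1-|u|)\Delta]\le(1-C)\bar\eta_{Y|X}.
$$

Both $C+\eta^*_{Y|X}$ and $C+(1-C)\bar\eta_{Y|X}$ are nondecreasing in $C$, so we may replace $C$ by $\eta_X$.

**Part (ii).** Let $G=\max\{|u|,\Delta\}$. Then

$$|u|+(1-|u|)\Delta=1-(1-|u|)(1-\Delta)\le1-(1-G)^2.$$

The right side is concave and increasing in $G\in[0,1]$, so Jensen's inequality gives $\eta^+\le1-(1-\eta^-)^2$. This is the first claim. For deterministic labelers $\Delta\in\{0,1\}$, and the integrands of $\eta^-$ and $\eta^+$ coincide.

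**Part (iii).** Let $\lambda_x$ be the average of the $K_x^{(j)}$, and let $k_j(x,\cdot)$ be their densities with respect to it. For nonempty $S\subseteq[N_Y]$, put

$$
\omega_x(S)=(\lambda_x\otimes{\rm Leb})\big\{(y,t):t>0,\ \{j:t\le k_j(x,y)\}=S\big\}.
$$

Use these subsets as labels, and let the new labeler $j$ give $S$ the mass $\omega_x(S)\mathbf 1\{j\in S\}$. Its total mass is $\int k_j\,d\lambda_x=1$. The common mass of the new labelers $j$ and $j'$ is

$$\sum_{S\ni j,j'}\omega_x(S)=\int\min\{k_j,k_{j'}\}\,d\lambda_x=1-\Delta_{jj'}(x),$$

so all profiles $\Delta_{jj'}$ are unchanged. The new contrasts lie in $\{-1,0,1\}$. Hence the right inequality in (6) is an equality for every comparison, and $D=\eta^+$.

If $N_Y=2$, use instead the labelers $(1\pm y\Delta_{12}(x))/2$ on $y\in\{-1,1\}$. They also preserve $\Delta_{12}$. Now $v$ is uniform on $\{\pm\Delta(x)\}$ under $\nu_x$, so $\int|u+v|\,d\nu_x=\max\{|u|,\Delta\}$ and $D=\eta^-$. ∎

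## B. Proofs for Section 5

### B.1. A Test Family

Let $s\in[0,1]$, and let $V$ be a finitely supported random variable in $[-1,1]$ with mean zero and law $\pi$. Define $\mathcal P(s,V)$ on $\mathcal X=\{-1,1\}$ and $\mathcal Y=\operatorname{supp}\pi$ by the two environments $(1\pm sx)/2$ and the two labelers $(1\pm xy)\pi(y)$.

**Lemma B.1.** The diameter of $\mathcal P(s,V)$ is $\max\{\mathbb E|s+V|,\mathbb E|s-V|\}$. Its profiles are

$$\Delta_{12}^f(x)=\mathbb Ef(xV),\qquad \Delta_{21}^f(x)=\mathbb Ef(-xV),\qquad \Delta^f_{jj}=f(0).$$

In particular, suppose that $V$ is symmetric and $|V|$ has law $\rho$. Writing $\bar f(t)=\frac12(f(t)+f(-t))$, we have

$$
D=\int\max\{s,t\}\,\rho(dt),\qquad \Delta^f_{12}=\Delta^f_{21}\equiv\int\bar f\,d\rho. \tag{7}
$$

*Proof.* For $c=(1,2,1,2)$ we have $u=sx$, $\nu_x=\pi$ and $v=xy$, which gives the profiles. By Lemma 3.2, the values of $T_c$ over all comparisons are $0$, $s$, $\mathbb E|V|$ and $\mathbb E|s\pm V|$. The last two have average $\mathbb E\max\{s,|V|\}$, which dominates the first three. They are equal when $V$ is symmetric. ∎

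### B.2. Theorem 5.1: Divergence Barrier

Let $\mathcal F=\{f_1,\dots,f_m\}$, and define $\varphi(t)=(\bar f_r(t)-f_r(0))_{r\le m}\in\mathbb R^m$ for $t\in[0,1)$.

**Step 1: Two laws with nearly equal scores.** A finite convex function on $(-1,1)$ has finite one-sided derivatives at zero. Thus $\varphi(t)=tb+o(t)$ as $t\downarrow0$, for some $b\in\mathbb R^m$. Consequently,

$$
\varphi(s)-\sqrt s\,\varphi(\sqrt s)=o(s)\qquad(s\downarrow0).
$$

**Step 2: Exact matching.** Fix points $t_1,\dots,t_k\in[0,1)$ whose images under $\varphi$ form a basis of the span of $\varphi([0,1))$. Write

$$\varphi(s)-\sqrt s\,\varphi(\sqrt s)=\sum_l\beta_l\varphi(t_l).$$

Since the basis is fixed, $B:=\sum_l|\beta_l|=o(s)$. With $\delta_t$ the point mass at $t$, define the probability measures

$$
\begin{aligned}
\rho_1&=\frac1{1+B}\Big[\delta_s+\sum_l\big((\beta_l)_-\delta_{t_l}+(\beta_l)_+\delta_0\big)\Big],\\
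\rho_2&=\frac1{1+B}\Big[(1-\sqrt s)\delta_0+\sqrt s\,\delta_{\sqrt s}+\sum_l\big((\beta_l)_+\delta_{t_l}+(\beta_l)_-\delta_0\big)\Big].
\end{aligned}
$$

As $\varphi(0)=0$, we have $\int\varphi\,d\rho_1=\int\varphi\,d\rho_2$.

**Step 3: Diameters.** By (7), the two symmetric test sets with parameter $s$ and these laws are $\mathcal F$-indistinguishable. Their diameters are $s+o(s)$ and $(1-\sqrt s)s+s+o(s)$. The ratio tends to $2$. ∎

### B.3. Theorem 5.2: Square-Root Decomposition

**The bounds.** Define

$$\psi(u,v)=|u|+|v|-2\sqrt{u_+v_-}-2\sqrt{u_-v_+},\qquad H_c=\mathbb E_c\psi(u,v),$$

so that $H=\max_cH_c$. Comparisons with $j=j'$ or $i=i'$ give $H\ge\max\{\eta_X,\eta^*_{Y|X}\}$. We claim that

$$
0\le\psi(u,v)\le|u+v|\le\psi(u,v)+(\sqrt2-1)\,\psi(u,-v). \tag{8}
$$

Put $a=\sqrt{|u|}$ and $b=\sqrt{|v|}$. If $uv\ge0$, then $\psi(u,v)=|u+v|$ and $\psi(u,-v)=(a-b)^2$, so (8) holds. If $uv<0$, then (8) reads

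$$
0\le(a-b)^2\le|a^2-b^2|\le\sqrt2\,(a^2+b^2)-2ab .
$$

The first two inequalities are immediate. The last follows from Cauchy–Schwarz and $(a^2-b^2)^2+(2ab)^2=(a^2+b^2)^2$.

Taking expectations in (8) gives $H_c\le T_c\le H_c+(\sqrt2-1)H_{\bar c}$. Hence $H\le D\le\sqrt2H$. Indistinguishable sets have the same $H$, so the distortion is at most $\sqrt2$.

**Optimality.** Set $s=\frac16$, $w=1/(2\sqrt2-1)$ and $p=1/(2\sqrt2)$, so that $(1-p)w=p$. Since $\sqrt2-1<w<\sqrt2+1$, there is a random variable $\tau\in\{\sqrt2-1,\sqrt2+1\}$ with mean $w$. Both values satisfy

$$\tau^2=2\sqrt2\,\tau-1,\qquad |1-\tau^2|=2\tau.$$

In particular, $\mathbb E\tau^2=w$.

Let $V_0$ equal $\pm s$ with probability $p$ each, and zero otherwise. Let $V_1$ equal $s$ with probability $p$, and otherwise be an independent draw of $-s\tau^2$. Both variables lie in $[-1,1]$ and satisfy

$$
\mathbb EV_+=\mathbb EV_-=ps,\qquad \mathbb E\sqrt{V_+}=\mathbb E\sqrt{V_-}=p\sqrt s .
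$$

By Lemma B.1, $\mathcal P(s,V_0)$ and $\mathcal P(s,V_1)$ are indistinguishable by the three scores. The first has diameter $s$. The second has diameter at least

$$
\mathbb E|s+V_1|=2ps+(1-p)\,2ws=4ps=\sqrt2\,s. \qquad∎
$$

### B.4. Theorem 5.3: Decomposition to Any Accuracy

**Lemma B.2 (Scale-Free Factorization).** For every integer $J\ge1$ there is a bounded Borel map $\Phi:[0,1]\to\mathbb R^M$, with $M\le54\cdot4^J$ and $\Phi(0)=0$, such that

$$
\big|\langle\Phi(s),\Phi(t)\rangle-\min\{s,t\}\big|\le9\cdot8^{-J}\max\{s,t\}\qquad\text{for all }s,t\in[0,1].
$$

*Proof.* **Step 1: An exact expansion.** For $n\ge0$, let $w_n=2^{-n-1}$ and call $O_n=(w_n,2w_n]$ the $n$-th *octave*. An orthonormal basis of $L^2(0,1]$ consists of the functions $e_n=w_n^{-1/2}\mathbf 1_{O_n}$ and the normalized Haar functions $e_{n,\ell,k}$ of each $O_n$. Here $\ell\ge0$ is the level, $0\le k<2^\ell$, and $e_{n,\ell,k}$ is supported on an interval of length $w_n2^{-\ell}$.

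For a basis function $\alpha$, put $S_\alpha(s)=\int_0^s\alpha$. Parseval's identity for $\mathbf 1_{(0,s]}$ and $\mathbf 1_{(0,t]}$ gives

$$
\min\{s,t\}=\sum_\alpha S_\alpha(s)S_\alpha(t).
$$

For $s\in O_n$, the coefficients have two properties:

- We have $0\le S_{e_{n'}}(s)\le\sqrt{w_{n'}}$, and this coefficient vanishes for $n'<n$.
- At each level $\ell$, at most one Haar function has a nonzero coefficient. It belongs to $O_n$, and its coefficient has modulus at most $\frac12\sqrt{w_n2^{-\ell}}$.

We will assign to each $\alpha$ a vector $z_\alpha\in\mathbb R^M$ of norm one or zero, and set
$$\Phi(s)=\sum_\alpha S_\alpha(s)z_\alpha.$$
The two properties show that this series converges absolutely, with a bound uniform in $s$. Clearly $\Phi(0)=0$, and

$$
\langle\Phi(s),\Phi(t)\rangle-\min\{s,t\}
=\sum_{\alpha\ne\beta}S_\alpha(s)S_\beta(t)\langle z_\alpha,z_\beta\rangle-\sum_{\alpha:\,z_\alpha=0}S_\alpha(s)S_\alpha(t). \tag{9}
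$$

The vectors are placed in mutually orthogonal blocks, so (9) can be bounded block by block. The assignment will not depend on $s$ or $t$.

By symmetry, it suffices to treat $s\ge t>0$. Let $s\in O_n$ and $t\in O_{n+q}$, where $q\ge0$. Since $w_n<s$, Haar functions $\alpha,\beta$ of levels $\ell,\ell'$ satisfy

$$
|S_\alpha(s)S_\beta(t)|\le\tfrac14\,s\,2^{-q/2}\,2^{-(\ell+\ell')/2}. \tag{10}
$$

**Step 2: Nearly orthogonal vectors.** For an odd prime $p$ and $a,b\in\mathbb Z/p\mathbb Z$, define the unit vector

$$
\chi_{a,b}=p^{-1/2}\big(e^{2\pi\mathrm i(ay^2+by)/p}\big)_{y\in\mathbb Z/p\mathbb Z}\in\mathbb C^p .
$$

These form the standard mutually unbiased bases (Wootters & Fields, 1989). Two of them with the same $a$ and different $b$ are orthogonal. Two with different $a$ have inner product of modulus $p^{-1/2}$, because a quadratic Gauss sum has modulus $\sqrt p$. We identify $\mathbb C^p$ with $\mathbb R^{2p}$. This replaces inner products by their real parts and cannot increase their moduli.

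**Step 3: The constant functions.** Use one block $\mathbb R^{6J}$, and send $e_{n'}$ to the coordinate vector with index $n'\bmod6J$. The contribution to (9) is at most

$$
2\sum_{n'\ge n}\sum_{r\ge1}\sqrt{w_{n'}w_{n'+6Jr}}=4w_n\frac{8^{-J}}{1-8^{-J}}\le\tfrac{32}{7}\,8^{-J}s .
$$

**Step 4: Levels $0\le\ell<2J$.** Each of these levels gets its own block. Put $b=2J-\ell\ge1$ and $L=4b$. Choose an odd prime $p$ with $2^\ell<p\le3\cdot2^\ell$, taking $p=3$ for $\ell=0$ and using Bertrand's postulate otherwise. The block is the orthogonal sum of $L$ copies of $\mathbb C^p$. Send $e_{n',\ell,k}$ to $\chi_{\lfloor n'/L\rfloor,\,k}$ in copy number $n'\bmod L$.

Consider distinct functions $\alpha,\beta$ of this level in octaves $n$ and $n+q$. Their vectors are orthogonal if $q=0$ or if $L\nmid q$. Otherwise $q=rL$ with $r\ge1$. Their inner product then has modulus at most $p^{-1/2}$ if $p\nmid r$, and at most $1$ if $p\mid r$. Since $2^{L(p-1)}\ge p$, in all cases

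$$
2^{-q/2}|\langle z_\alpha,z_\beta\rangle|\le\max\{2^{-L/2}p^{-1/2},\,2^{-Lp/2}\}=2^{-L/2}p^{-1/2}\le2^{-2b-\ell/2}.
$$

At most one pair $(\alpha,\beta)$ of this level contributes to (9). By (10), its contribution has modulus at most

$$\tfrac14\,s\,2^{-3\ell/2-2b}=\tfrac14\,8^{-J}\,2^{-b/2}\,s.$$

Summing over $b\ge1$ gives at most $0.61\cdot8^{-J}s$. The block has real dimension $2pL\le24\,b\,2^{-b}\,4^J$, so these blocks together have dimension at most $48\cdot4^J$.

**Step 5: Levels $2J\le\ell<3J$.** These levels share one block $\mathbb C^p$, where $p$ is a prime with $4^J<p<2\cdot4^J$. The number of triples $(n'\bmod2J,\ell,k)$ is less than $2J\cdot8^J\le16^J<p^2$. Assign different index pairs $(a,b)$ to different triples, and send $e_{n',\ell,k}$ to the vector $\chi_{a,b}$ of its triple.

Consider distinct functions $\alpha,\beta$ of these levels in octaves $n$ and $n+q$. If their triples differ, then $|\langle z_\alpha,z_\beta\rangle|\le2^{-J}$. If their triples agree, then $q\ge2J$. Either way, $2^{-q/2}|\langle z_\alpha,z_\beta\rangle|\le2^{-J}$. By (10), the contribution has modulus at most

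$$
\tfrac14\,s\,2^{-J}\Big(\sum_{\ell\ge2J}2^{-\ell/2}\Big)^2=\tfrac14(2+\sqrt2)^2\,8^{-J}s\le2.92\cdot8^{-J}s .
$$

This block has real dimension at most $4\cdot4^J$.

**Step 6: Levels $\ell\ge3J$.** Set $z_\alpha=0$. By (10), the last sum in (9) has modulus at most $\frac14s\sum_{\ell\ge3J}2^{-\ell}=\frac12\,8^{-J}s$.

The four error constants add up to $\frac{32}7+0.61+2.92+\frac12<9$. The total dimension is at most $6J+52\cdot4^J\le54\cdot4^J$. ∎

**Proof of Theorem 5.3.** Take $J=\lceil\log_8(18/\varepsilon)\rceil$ and the map $\Phi=(\Phi_1,\dots,\Phi_M)$ of Lemma B.2. Use the following $m=2M+1$ gate–score pairs:

$$
\big(1,\ |v|\big),\qquad\big(-2\Phi_k(u_+),\ \Phi_k(v_-)\big),\qquad\big(-2\Phi_k(u_-),\ \Phi_k(v_+)\big),\qquad k\in[M].
$$

Their number satisfies

$$m\le109\cdot4^J\le436\,(18/\varepsilon)^{2/3}\le3000\,\varepsilon^{-2/3}.$$

By (2) and Fubini's theorem, the expression in braces in (4) equals $\mathbb E_c\Psi(u,v)$, where

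$$
\Psi(u,v)=|u|+|v|-2\langle\Phi(u_+),\Phi(v_-)\rangle-2\langle\Phi(u_-),\Phi(v_+)\rangle .
$$

Compare this with (5). At least one of $u_+,u_-$ is zero, and the corresponding term vanishes in both formulas because $\Phi(0)=0$. Applying Lemma B.2 to the other term gives

$$
\big|\Psi(u,v)-|u+v|\big|\le18\cdot8^{-J}\max\{|u|,|v|\}\le\varepsilon\max\{|u|,|v|\}.
$$

By (3), it follows that $|\mathbb E_c\Psi-T_c|\le\varepsilon D$ for every $c$. Taking maxima over $c$ gives $|D_\varepsilon-D|\le\varepsilon D$. ∎

### B.5. Theorem 5.4: Lower Bound

Let $N=2m+4$ and $t_k=k/N$ for $0\le k<N$. Identify functions on this grid with vectors in $\mathbb R^N$, and write $\mathbf e_k$ for the coordinate vectors.

**Step 1: A direction invisible to the scores.** Let $W$ be the span of the constant function and $\bar f_1,\dots,\bar f_m$. Let $\Pi$ be the orthogonal projection onto $W^\perp$. Since $\sum_k\|(I-\Pi)\mathbf e_k\|_2^2=\dim W\le m+1$, we have

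$$
\sum_{k=1}^{N-2}\|\Pi\mathbf e_k\|_2^2\ge(2m+2)-(m+1)=m+1 .
$$

Hence $\|\Pi\mathbf e_k\|_2^2\ge\frac12$ for some $1\le k\le N-2$. Put $\sigma=2\Pi\mathbf e_k/\|\Pi\mathbf e_k\|_1$. Then $\sigma\perp W$, $\|\sigma\|_1=2$, and

$$
\sigma_k=\frac{2\|\Pi\mathbf e_k\|_2^2}{\|\Pi\mathbf e_k\|_1}\ge\frac{2\|\Pi\mathbf e_k\|_2}{\sqrt N}\ge\sqrt{2/N}.
$$

The positive and negative parts $\sigma_+$ and $\sigma_-$ are therefore probability vectors that give the same mean to every $\bar f_r$.

**Step 2: Environments that expose it.** Let $G_l(t)=\max\{t_l,t\}$. On the grid,
$$G_{k-1}-2G_k+G_{k+1}=\mathbf e_k/N.$$
Thus some $l\in\{k-1,k,k+1\}$ satisfies

$$
|\langle\sigma,G_l\rangle|\ge\frac{\sigma_k}{4N}\ge(2N)^{-3/2}=(4m+8)^{-3/2}.
$$

Take the two symmetric test sets with $s=t_l$ and $\rho=\sigma_\pm$. By (7), they are $\mathcal F$-indistinguishable and their diameters differ by $|\langle\sigma,G_l\rangle|$. All their labels lie in $\{\pm t_0,\dots,\pm t_{N-1}\}$, which has fewer than $4m+8$ elements. ∎

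## C. Proof for Proposition 6.1

Each of the three targets has the form $\max_c\int R_c(u(x),x)\,\mu(dx)$, where $R_c(a,x)$ is respectively

$$
\max\{|a|,\Delta(x)\},\qquad\int|a+v|\,d\nu_x,\qquad|a|+(1-|a|)\Delta(x).
$$

Each function is $1$-Lipschitz in $a\in[-1,1]$ and takes values in $[0,1]$. For the middle one, the upper bound follows from $|a+v|\le1+av$ and (2). Replacing $u$ by $\hat u$ therefore changes each integral by at most $\gamma$.

The empirical integral averages $2n$ independent variables in $[0,1]$, or $n$ such variables if $i=i'$. Its mean is $\int R_c(\hat u(x),x)\,\mu(dx)$. By Hoeffding's inequality, it deviates from this mean by more than $t$ with probability at most $2e^{-2nt^2}$. A union bound over the $N_X^2N_Y^2$ comparisons, together with $|\max_ca_c-\max_cb_c|\le\max_c|a_c-b_c|$, proves the claim. ∎
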